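# Uniqueness and Its Failure in Regularized Time-Optimal Control of Linear ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

The quadratic regularization of time-optimal control is studied for normal linear systems with $n$ states, $m$ independent box-constrained inputs, and the origin as target. Although the unregularized problem is uniquely solvable, the regularized one need not be. It is uniquely solvable on a neighborhood of the origin for all small parameters $\varepsilon$ if and only if $n\le m+2$ and a rank condition holds. Otherwise, for every $\varepsilon>0$, there are initial states arbitrarily close to the origin with at least two global solutions. The limit as $\varepsilon\to0^+$ of the time horizon up to which uniqueness holds is determined. For single-input systems the critical parameter for uniqueness near the origin is $18$ if $n=2$, $\frac12(\sqrt{130}-9)^2$ if $n=3$, and $0$ if $n\ge4$.

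## 1 Introduction

This paper is concerned with steering the system $\dot x=Ax+Bu$ in $\mathbb R^n$ to the origin by controls with values in $[-1,1]^m$. Throughout, the system is normal and $B$ has rank $m$. The time-optimal control is then unique, and the maximum principle is sufficient for optimality [LM].

To make the problem accessible to Newton's method, Ito and Kunisch [IK] add $\frac\varepsilon2\int_0^\tau|u|^2$ to the final time $\tau$. They prove local superlinear convergence of a semi-smooth Newton method for the resulting optimality system, under a hypothesis (H4) on a Schur complement. The new cost is strictly convex in $u$, but the problem is not jointly convex in $(u,\tau)$. We ask whether the regularization preserves uniqueness, and whether a root of the optimality system must be the solution.

In section 2 the problem is reduced to minimizing a function of $\tau$, whose second derivative is the negative of the Schur complement. For a fixed initial state and all sufficiently small $\varepsilon$, both questions have a positive answer, and (H4) follows from the other hypotheses of [IK].

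For feedback control one value of $\varepsilon$ has to serve a whole region of initial states. This is the subject of section 3. We introduce a time $T_c\in[0,\infty]$ that depends only on $(A,B)$. Uniqueness holds for small $\varepsilon$, uniformly on the states with minimal time at most $\theta$, if $\theta<T_c$. If $\theta>T_c$, it fails at one of these states for every $\varepsilon>0$. An algebraic criterion decides whether $T_c=0$. This is the case whenever $n\ge m+3$, for example for a chain of four integrators.

Section 4 gives the exact thresholds in $\varepsilon$ for uniqueness near the origin for single-input systems with $n=2,3$. Section 5 treats third order systems and the harmonic oscillator used in [IK]. Non-normal systems, other targets, and the threshold values themselves are not treated.

The reduction to a function of the final time is known. Kunisch and Wachsmuth [KW] use it for the wave equation. Bonifacius, Pieper and Vexler [BPV] reduce the second order sufficient condition for parabolic problems to a scalar inequality, relate it to the curvature of this function, and test it numerically. Without control bounds the problem is treated in [VL], and it is known that several local minima can then occur [WB]. The functions which enter the definition of $T_c$ are switching functions of abnormal extremals. Colombo, Nguyen and Nguyen [CNN] showed that such extremals trace out the non-Lipschitz points of the minimal time. Lemma 3.2 is in the spirit of the density of points with two minimizing geodesics in a Riemannian cut locus [Bi]. We know of no earlier characterization of the systems for which the regularization preserves uniqueness.

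## 2 The regularized problem and its reduced cost

Let $A\in\mathbb R^{n\times n}$, and let $B\in\mathbb R^{n\times m}$ have linearly independent columns $b_i$. Normality means that every pair $(A,b_i)$ is controllable. For $\varepsilon>0$ we consider

$$
(P_\varepsilon)\qquad
\begin{cases}
\min \int_0^\tau\big(1+\frac\varepsilon2|u|^2\big)\,dt\quad\text{over }\tau\ge0\text{ and }u,\\
\dot x=Ax+Bu,\quad |u(t)|_{\ell^\infty}\le1,\quad x(0)=x_0,\quad x(\tau)=0.
\end{cases}
$$

The minimal time from $x_0$ to the origin is denoted by $T=T(x_0)$ and is assumed to be finite. With $\sigma$ the coordinate-wise projection onto $[-1,1]$, the optimality system of [IK] is

$$
\begin{cases}
\dot x=Ax+Bu,\quad x(0)=x_0,\quad x(\tau)=0,\\
-\dot p=A^\top p,\qquad u=-\sigma(B^\top p/\varepsilon),\\
1+\frac\varepsilon2|u(\tau)|^2+p(\tau)^\top Bu(\tau)=0.
\end{cases}\tag{2.1}
$$

Its solutions with $\tau>0$ are called *roots*. We set

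$$
k(t)=e^{-At}B,\qquad \psi_q=k^\top q,\qquad \mathcal E=\{\psi_q:q\in\mathbb R^n\},
$$

and $\Phi(y)=\sum_i\phi(y_i)$, where $\phi(s)=s^2/2$ for $|s|\le1$ and $\phi(s)=|s|-1/2$ otherwise. In terms of $\psi=-B^\top p/\varepsilon\in\mathcal E$, system (2.1) consists of $u=\sigma(\psi)$, the condition $\varepsilon\Phi(\psi(\tau))=1$, and

$$
x_0=-\int_0^\tau k\,\sigma(\psi)\,dt.\tag{2.2}
$$

The inactive sets are $I_i=\{t\in(0,\tau):|\psi_i(t)|<1\}$, and $\mathbf 1_I$ is the diagonal matrix of their characteristic functions.

The space $\mathcal E$ is invariant under translation and differentiation. By normality, each map $\psi\mapsto\psi_i$ is an isomorphism of $\mathcal E$ onto the solution space of the scalar equation $\det(\frac d{dt}+A)f=0$. After the substitution $t=t_0+\delta s$ this equation tends to $f^{(n)}=0$ as $\delta\to0$. Hence there is $\delta_0>0$ such that a nontrivial solution has at most $n-1$ zeros, counted with multiplicity, in any closed interval of length $\delta_0$, and

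$$
\sum_{j<n}\delta^{2j+1}|f^{(j)}(t_0)|^2\le C\int_{t_0-\delta}^{t_0}f^2\qquad(0<\delta\le\delta_0).\tag{2.3}
$$

By convexity of the reachable set, $x_0$ can be steered to the origin at time $\tau$ if and only if

$$
-q^\top x_0\le\int_0^\tau|\psi_q|_{\ell^1}\,dt\qquad\text{for all }q.\tag{2.4}
$$

For $q\ne0$ the right side increases strictly with $\tau$. Thus $\tau>T(x_0)$ if and only if (2.4) is strict for all $q\neq0$. In particular $\Omega=\{(x_0,\tau):\tau>T(x_0)\}$ is open.

For $\tau\ge T(x_0)$ let $J(x_0,\tau)$ be the optimal value of $(P_\varepsilon)$ with $\tau$ fixed. It is attained by exactly one control, so solutions of $(P_\varepsilon)$ correspond to minimizers of $J(x_0,\cdot)$. By weak compactness $J$ is lower semi-continuous. Since controls can be extended by zero, $J-\tau$ is nonincreasing in $\tau$. Hence $J$ is right-continuous at $\tau=T$. Primes on $J$ denote derivatives with respect to $\tau$.

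**Lemma 2.1.** *If (2.2) holds, then $(x_0,\tau)\in\Omega$ if and only if some $I_i$ is nonempty. For $(x_0,\tau)\in\Omega$, equation (2.2) has exactly one solution $\psi\in\mathcal E$, and $u=\sigma(\psi)$ attains $J(x_0,\tau)$. Both $\psi$ and $J$ are continuous on $\Omega$, and*

$$
J'=1-\varepsilon\Phi(\psi(\tau)).\tag{2.5}
$$

*Near any point at which no $\psi_i$ is identically $1$ or $-1$, the function $J'$ is $C^1$, and*

$$
J''=\varepsilon\big(K-u(\tau)^\top\psi'(\tau)\big),\qquad
K=\max_{0\ne f\in\mathcal E}\frac{(u(\tau)^\top f(\tau))^2}{\sum_i\int_{I_i}f_i^2}.\tag{2.6}
$$

*Proof.* Suppose that (2.2) holds. If all $I_i$ are empty, then (2.4) is an equality for the $q\ne0$ with $\psi=\psi_q$. If some $I_i$ is nonempty, then normality gives $\int\psi_q^\top\sigma(\psi)<\int|\psi_q|_{\ell^1}$ for every $q\ne0$. This proves the first claim.

Every admissible $v$ steering $x_0$ to the origin at time $\tau$ satisfies

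$$
\frac12\int_0^\tau|v|^2\ \ge\ D(q):=-q^\top x_0-\int_0^\tau\Phi(\psi_q),\tag{2.7}
$$

with equality if and only if $v=\sigma(\psi_q)$. The function $D$ is concave and tends to $-\infty$ as $|q|\to\infty$, locally uniformly on $\Omega$. Its maximizers are the solutions of (2.2), so $J=\tau+\varepsilon\max D$. Two maximizers give the same control. Their $i$-th components therefore agree on a nonempty $I_i$, and they coincide by normality. Continuity follows, and the envelope theorem gives (2.5).

Under the last assumption the sets $\{t\in[0,\tau]:|\psi_i|=1\}$ are finite, also for nearby $\psi$. By dominated convergence, $\int_0^\tau k\sigma(\psi_q)$ is then $C^1$ in $(q,\tau)$. Its derivative in $q$ is the positive definite matrix $G=\int_0^\tau k\mathbf 1_Ik^\top$. The implicit function theorem gives $\partial_\tau q=-G^{-1}k(\tau)u(\tau)$. Differentiating (2.5) yields (2.6) with $K=(k(\tau)u(\tau))^\top G^{-1}k(\tau)u(\tau)$. $\square$

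Thus the roots with $\tau>T$ are the critical points of $J$.

We next recall the hypotheses of [IK, Theorem 3.2]. (H1) follows from normality. (H2) says that some $I_i$ is nonempty, and (H3) that $|\psi_i(\tau)|\ne1$ for all $i$. (H4) requires the scalar $A_{21}A_{11}^{-1}A_{12}$ to be bounded away from zero near the root. At a root, and in the original time variable, the matrices of [IK, (3.7)–(3.9)] are

$$
A_{11}=\varepsilon^{-1}e^{A\tau}Ge^{A^\top\tau},\qquad A_{21}=(Bu(\tau))^\top,
$$

$$
A_{12}=\int_0^\tau e^{A(\tau-t)}\Big(\big(1-\tfrac t\tau\big)B\mathbf 1_I\psi'-\tfrac1\tau\dot x\Big)dt .
$$

**Lemma 2.2.** *At a root satisfying (H2) and (H3) we have $A_{21}A_{11}^{-1}A_{12}=-J''$, and (H4) is equivalent to $J''\neq0$.*

*Proof.* The function $z(t)=e^{A(\tau-t)}\dot x(t)$ satisfies $\dot z=e^{A(\tau-t)}B\mathbf 1_I\psi'$. Write $\psi'=\psi_{\tilde q}$. Integration by parts gives

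$$
A_{12}=-z(0)=-z(\tau)+\int_0^\tau\dot z=-Bu(\tau)+e^{A\tau}G\tilde q .
$$

The identity now follows from (2.6). By (H3), $A_{21}$ is continuous at the root and the sets $\{|\psi_i|=1\}$ are finite. So $\mathbf 1_I$ converges almost everywhere when the adjoint converges uniformly to that of the root. Hence $A_{11}$ and $A_{12}$ are continuous at the root as well. $\square$

**Definition 2.1.** *A state $x_0\ne0$ has property (U) for the parameter $\varepsilon$ if $(P_\varepsilon)$ has exactly one solution, every root of (2.1) yields this solution, and every root satisfying (H2) and (H3) satisfies (H4).*

**Lemma 2.3.** *Suppose that $J''(\tau)$ exists and is positive at every $\tau>T$ with $J'(\tau)\le0$. Then (U) holds.*

*Proof.* At each of its zeros $J'$ passes from negative to positive values, and $J(\tau)\to\infty$ as $\tau\to\infty$. So there are two cases.

If $J'>0$ on $(T,\infty)$, then $T$ is the only minimizer and the only possible final time of a root. Otherwise $J'$ has exactly one zero $\tau_\varepsilon$, which is the only minimizer. Moreover $J$ is convex and strictly decreasing on $[T,\tau_\varepsilon]$. A root with final time $T$ would give, by (2.7),

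$$
J(\tau)-J(T)\ge\int_T^\tau\big(1-\varepsilon\Phi(\psi)\big)dt=o(\tau-T),
$$

which is then impossible. The claim on (H4) follows from Lemma 2.2. $\square$

We shall need to exclude large final times. Let $(x_0,\tau)\in\Omega$, and let $\psi=\psi_q$ solve (2.2). By (2.4), $\int_0^\tau\psi^\top\sigma(\psi)=-q^\top x_0\le\int_0^T|\psi|_{\ell^1}$. Since $|s|-s\sigma(s)\le\frac14$,

$$
\int_T^\tau\psi^\top\sigma(\psi)\le \frac{mT}4.\tag{2.8}
$$

For $\delta,\kappa>0$ let $\mu(\delta,\kappa)$ be the infimum of $\int_{-\delta}^0f^\top\sigma(f)$ over $f\in\mathcal E$ with $|f(0)|\ge\kappa$. This integral is continuous, coercive, and positive for $f\neq0$. So $\mu>0$, and $\mu\to\infty$ as $\kappa\to\infty$. From (2.8),

$$
|\psi(\tau)|\ge\kappa\ \text{ and }\ mT<4\mu(\delta,\kappa)\quad\Longrightarrow\quad\tau<T+\delta.\tag{2.9}
$$

**Proposition 2.1.** *For each $x_0\ne0$ with $T(x_0)<\infty$, property (U) holds for all sufficiently small $\varepsilon$.*

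*Proof.* Let $h(\tau)=\Phi(\psi(\tau))$, where $\psi$ solves (2.2) for $(x_0,\tau)$. This function does not depend on $\varepsilon$, and $J'=1-\varepsilon h$. By (2.9), $h$ is bounded on $[T+\delta,\infty)$ for every $\delta>0$. If it is bounded on $(T,\infty)$, then $J'>0$ for small $\varepsilon$, and Lemma 2.3 applies.

Otherwise we use the o-minimal structure $\mathbb R_{\rm an}$. A function of one variable definable in it is $C^1$, with derivative of constant sign, on each of finitely many intervals covering all but finitely many points of its domain [DM]. For $\tau\le T+1$ the sets $\{\pm(\psi_q)_i>1\}\cap[0,\tau]$ consist of boundedly many intervals, with endpoints definable in $(q,\tau)$. Between these endpoints the integrand of (2.2) has a primitive which is entire in $t$ and affine in $q$. Hence (2.2) is a definable relation, and $h$ is definable on $(T,T+1]$.

Being unbounded, $h$ satisfies $h'<0$ on some interval $(T,T+\delta)$. There $J''>0$, while $J'>0$ on $[T+\delta,\infty)$ for small $\varepsilon$. Lemma 2.3 applies again. $\square$

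## 3 The region of uniqueness

We now determine where Proposition 2.1 holds uniformly. With $\inf\emptyset=\infty$, let

$$
T_\varepsilon=\inf\{T(x_0):(P_\varepsilon)\text{ has more than one solution}\}.
$$

The sets $\{T<\theta\}$ form a basis of neighborhoods of the origin. So $T_\varepsilon>0$ means uniqueness near the origin. Let $W=\{g\in\mathcal E:g(0)=0\}$, a space of dimension $n-m$, and define

$$
T_c=\inf\big\{\theta\ge0:\ g_i(-\theta)=g_i'(-\theta)=0\ \text{ for some } i\text{ and some }g\in W\text{ with }g'(0)\ne0\big\}.\tag{3.1}
$$

**Theorem 3.1.** *Let $(A,B)$ be normal with $\operatorname{rank}B=m$.*

*(a) If $\theta>T_c$, then for every $\varepsilon>0$ there is a state $x_0$ with $T(x_0)<\theta$ for which $(P_\varepsilon)$ has at least two solutions. Moreover, on a nonempty open set of states with $T(x_0)<\theta$, system (2.1) has a root whose final time is a strict local maximizer of $J$.*

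*(b) If $0<\theta<T_c$, then there is $\varepsilon_0>0$ such that (U) holds whenever $0<T(x_0)\le\theta$ and $\varepsilon\le\varepsilon_0$.*

*(c) $T_c>0$ if and only if*

$$
n\le m+2\qquad\text{and}\qquad\operatorname{rank}[B,Ab_i]=\operatorname{rank}[B,AB]\quad\text{for }i=1,\dots,m.\tag{3.2}
$$

*In particular $\sup_{\varepsilon>0}T_\varepsilon=\lim_{\varepsilon\to0^+}T_\varepsilon=T_c$.*

For $m=1$, condition (3.2) reads $n\le3$. We prove (c) first, since it is used for (b).

*Proof of Theorem 3.1(c).* The rank condition says that for $g\in W$ and each $i$, $g_i'(0)=0$ implies $g'(0)=0$. Thus it holds if and only if $\theta=0$ does not belong to the set in (3.1).

If $W\ne\{0\}$, then some $g\in W$ has $g'(0)\ne0$. Otherwise $W$ would be invariant under differentiation, and its elements would vanish to infinite order. Also, if $g,h\in\mathcal E$ are linearly independent, then the Wronskian of $g_i,h_i$ has isolated zeros, by normality and analyticity.

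If $\dim W\le2$, it follows that the multiple zeros of components of nonzero elements of $W$ form a discrete set. Hence (3.2) implies $T_c>0$.

Suppose that $\dim W\ge3$ and $T_c>0$. Let $\Lambda$ be a nonzero coordinate of the map $g\mapsto g'(0)$ on $W$. For each $t\in(-T_c,0)$, (3.1) shows that $\Lambda$ is a linear combination of $g\mapsto g_1(t)$ and $g\mapsto g_1'(t)$. For independent $g,h\in\ker\Lambda$, the Wronskian of $g_1,h_1$ therefore vanishes on $(-T_c,0)$. This is a contradiction. $\square$

Parts (a) and (b) rest on three lemmas. The first uses the fact that a multiple zero produces a much longer inactive interval than a simple one, which makes $K$ small.

**Lemma 3.1.** *If $\theta>T_c$ and $\varepsilon>0$, there is $(x_0,\tau)\in\Omega$ with $\tau<\theta$ at which (2.6) applies, $J'=0$ and $J''<0$.*

*Proof.* After a translation, (3.1) provides an index $i$, times $0<t_0\le t_1<\theta$, and $g\in\mathcal E$ with

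$$
g(t_1)=0,\qquad g'(t_1)\ne0,\qquad g_i(t_0)=g_i'(t_0)=0 .
$$

Among such $g$ choose one for which the order $d\in[2,n-1]$ of the zero of $g_i$ at $t_0$ is largest. Let $N$ be the space of $f\in\mathcal E$ with $f(t_1)=0$ and $f_i^{(j)}(t_0)=0$ for $j\le d$. By maximality, $f'(t_1)=0$ for $f\in N$.

Choose $s_1,\dots,s_l\in(0,t_0)$, $l=\dim N$, such that $f\mapsto(f_i(s_\nu))_\nu$ maps $N$ bijectively onto $\mathbb R^l$. Adding an element of $N$ to $g$, we arrange that $g_i(s_\nu)=0$ for all $\nu$. This changes neither $d$ nor $g'(t_1)$. A norm on $\mathcal E$ is given by

$$
\|f\|=|f(t_1)|+\sum_{j\le d}|f_i^{(j)}(t_0)|+\sum_\nu|f_i(s_\nu)| .
$$

Let $\psi=\lambda g$ with $\lambda\to\infty$, and define $z>0$ by $\varepsilon\Phi(zg'(t_1))=1$. By the intermediate value theorem, $\varepsilon\Phi(\psi(\tau))=1$ for some $\tau=t_1+(z+o(1))/\lambda$. Define $x_0$ by (2.2). Since $\psi(t_1)=0$, we have $(x_0,\tau)\in\Omega$ and $J'=0$, and (2.6) applies. Put $\bar u=\sigma(zg'(t_1))$ and $\gamma_j=|g_j'(t_1)|$. Then $u(\tau)\to\bar u$ and

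$$
\lambda^{-1}u(\tau)^\top\psi'(\tau)\to\sum_j\gamma_j|\bar u_j|>0.\tag{3.3}
$$

To estimate $K$, let $f\in\mathcal E$ satisfy $\sum_j\int_{I_j}f_j^2\le1/\lambda$. The following bounds are uniform in $f$. If $s\in(0,t_1]$ is a zero of $g_j$, then $I_j\supset[s-c/\lambda,s]$, so that

$$
|f_j(s)|\le C+C\|f\|/\lambda .
$$

Further $I_i\supset[t_0-\delta,t_0]$ with $\delta=c\lambda^{-1/d}$. Since $d\ge2$, (2.3) gives

$$
|f_i^{(j)}(t_0)|\le C\lambda^{-1/2}\delta^{-d-1/2}\le C\lambda^{3/4}\qquad(j\le d).
$$

Together these bounds give $\|f\|\le C\lambda^{3/4}$. Hence $f(\tau)$ is bounded, and $f=f(\tau)+O(\lambda^{-1/4})$ within distance $O(1/\lambda)$ of $\tau$.

If $\gamma_j>0$, then $I_j$ contains an interval in this range of length $(1+|\bar u_j|+o(1))/(\lambda\gamma_j)$. Therefore

$$
\sum_{\gamma_j>0}\frac{1+|\bar u_j|}{\gamma_j}\,f_j(\tau)^2\le1+o(1).
$$

If $\gamma_j=0$, then $\bar u_j=0$. The Cauchy–Schwarz inequality now gives

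$$
\frac K\lambda\le\sum_j\frac{\gamma_j\bar u_j^2}{1+|\bar u_j|}+o(1)\le\frac12\sum_j\gamma_j|\bar u_j|+o(1).
$$

By (3.3), $J''<0$ for large $\lambda$. $\square$

The second lemma passes from a non-optimal root to two global solutions, in general for another initial state.

**Lemma 3.2.** *Let $n>m$. Suppose that $J'=0$ at some $(x_0,\tau)\in\Omega$ with $\tau<\theta$, and that $\tau$ does not minimize $J(x_0,\cdot)$. Then $T_\varepsilon<\theta$.*

*Proof.* Assume that every $x$ with $T(x)<\theta$ has a unique optimal time $\tau(x)$. The value $V(x)=\inf_{\tau>T(x)}J(x,\tau)$ is upper semi-continuous by Lemma 2.1. Since $J$ is lower semi-continuous and $\tau(x)\le(1+m\varepsilon/2)T(x)$, the map $x\mapsto\tau(x)$ is continuous on $\{T<\theta\}$.

We describe critical points of $J$ by pairs $(\chi,\tau)$, where $\chi=\psi(\tau+\cdot)$. Let $\Sigma=\{\chi\in\mathcal E:\varepsilon\Phi(\chi(0))=1\}$, which is homeomorphic to $S^{m-1}\times W$. If $m=1$ we retain only the component $\chi(0)>0$. This suffices by the symmetry $x\mapsto-x$. The critical points with $\tau<\theta$ form the $n$-dimensional manifold

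$$
\mathcal M=\{(\chi,\tau)\in\Sigma\times(0,\theta):\ |\chi_i(t)|<1\text{ for some }i\text{ and }t\in(-\tau,0)\}.
$$

The initial state depends continuously on $(\chi,\tau)$ through (2.2). Let $\mathcal O\subset\mathcal M$ consist of those pairs which are optimal for their initial state. We show that $\mathcal O=\mathcal M$, contrary to the hypothesis.

*Step 1: $\mathcal O$ is closed and open in $\mathcal M$.* It is closed because $\tau(\cdot)$ is continuous. Let $\bar x$ be the initial state of a point of $\mathcal O$. For $x$ near $\bar x$ we have $(x,\tau(x))\in\Omega$ and $\tau(x)<\theta$. So the solution for $x$ defines a point of $\mathcal O$. This map is continuous and injective, and by invariance of domain its image is open.

*Step 2: $\mathcal O\ne\emptyset$.* Take $0<T\le\delta_0$ with $(1+m\varepsilon/2)T<\theta$. Choose $0\ne g\in\mathcal E$ such that $g_1$ has $n-1\ge1$ distinct zeros in $(0,T)$. They are simple. Put $u^*=\operatorname{sign}g$ and $x=-\int_0^Tku^*$. Equality in (2.4) shows that $T(x)=T$ and that $u^*$ is the only time-optimal control.

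Suppose that $\tau(x)=T$. By the mean value theorem there are $\tau_j\downarrow T$ with $J'(\tau_j)\ge0$. For the corresponding solutions $\psi^j$ of (2.2), the values $\psi^j(\tau_j)$ are bounded, and $\sigma(\psi^j)\rightharpoonup u^*$ in $L^2(0,T)$. As $u^*$ has a jump, $\|\psi^j\|\to\infty$. An accumulation point $h$ of $\psi^j/\|\psi^j\|$ satisfies $\operatorname{sign}h=u^*$ a.e. and $h(T)=0$. Then $h_1$ has $n$ zeros in $[0,T]$, which is impossible. Hence $T<\tau(x)<\theta$, and the solution for $x$ or $-x$ belongs to $\mathcal O$.

*Step 3: $\mathcal M$ is connected.* The projection of $\mathcal M$ to $\Sigma$ is an open map whose fibers are intervals. It suffices to show that its image $\mathcal U$ is connected. For all but finitely many pairs $(i,t)$ with $t\in(-\theta,0)$, the functional $g\mapsto g_i(t)$ is nonzero on $W$. Using only these pairs, $\mathcal U$ is the union of the sets $\mathcal U_{i,t}=\{\chi\in\Sigma:|\chi_i(t)|<1\}$.

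If $m\ge2$, each $\mathcal U_{i,t}\cong S^{m-1}\times(-1,1)\times\mathbb R^{n-m-1}$ is connected. It contains an element with $\chi_1(0)=0$, and so it meets $\mathcal U_{1,t'}$ for all $t'$ close to $0$. Thus $\mathcal U$ is connected.

If $m=1$, then $\Sigma=\{\chi(0)=\kappa\}$ is an affine space. For $\kappa<1$ we have $\mathcal U=\Sigma$. For $\kappa\ge1$, $\mathcal U$ is the union of the half-spaces $\{\chi(t)<1\}$. If $n\ge3$ these are not all parallel, so their union is connected. If $n=2$ they are nested half-lines, unless the generator of $W$ has a zero in $(-\theta,0)$. In that case every $\chi\in\Sigma$ has a zero there by Sturm's separation theorem, and $\mathcal U=\Sigma$. $\square$

**Lemma 3.3.** *If $0<\theta<T_c$, there is a constant $C$ such that*

$$
|\psi'(\tau)|\sum_i|I_i|\le C|\psi(\tau)|
$$

*for all $\psi\in\mathcal E$ and $0<\tau\le\theta$ with $|\psi(\tau)|\ge1$.*

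*Proof.* We first find a finite set $Z\subset[-\theta,0]$, containing $0$, such that

$$
|g'(0)|\le C\Big(|g_i'(t)|+\frac{|g_i(t)|}{\operatorname{dist}(t,Z)}\Big)\tag{3.4}
$$

for all $g\in W$, all $i$, and $t\in[-\theta,0]\setminus Z$. By part (c), $\dim W\le2$, and we may assume $W\neq\{0\}$. Fix $f\in W$ with $f'(0)\ne0$. No $f_i$ has a multiple zero in $[-\theta,0]$. This settles the case $\dim W=1$.

If $\dim W=2$, the rank condition shows that $\{g\in W:g'(0)=0\}$ is spanned by one element $h\ne0$. Put $w_i=h_if_i'-h_i'f_i$. For $g=cf+c'h$ we have

$$
g'(0)=cf'(0),\qquad c\,w_i=h_ig_i'-h_i'g_i .
$$

Let $Z$ consist of $0$ and the zeros of all $w_i$ in $[-\theta,0]$. At such a zero $t_0$ of $w_i$, the $i$-th component of some nonzero element of $W$ has a multiple zero. Since $\theta<T_c$, this element is a multiple of $h$. So $h_i$ vanishes at $t_0$ to an order $d\ge2$, $f_i$ to an order $l\le1$, and $w_i$ to order exactly $d+l-1\le d$. Hence $h_i/w_i$ and $(t-t_0)h_i'/w_i$ are bounded near $t_0$. This proves (3.4).

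Now put $\chi=\psi(\tau+\cdot)$, $y=\chi(0)$ and $L=|\chi'(0)|$, and assume $L>0$. The function $\chi$ differs from an element of $W$ by an element of norm at most $C|y|$. By (3.4) and $|y|\ge1$,

$$
L\le C_1\Big(|\chi_i'(t)|+\frac{|y|}{\operatorname{dist}(t,Z)}\Big)\qquad\text{for }t\in (I_i-\tau)\setminus Z .
$$

The points with $\operatorname{dist}(t,Z)\le2C_1|y|/L$ have measure at most $C|y|/L$. At the other points of $I_i-\tau$ we have $|\chi_i'|\ge L/(2C_1)$. Since $\chi_i'$ has boundedly many zeros in $[-\theta,0]$, we have $\int_{I_i-\tau}|\chi_i'|\le C$. So these other points have measure at most $C/L$. $\square$

*Proof of Theorem 3.1(a), (b).* If $T_c<\infty$, then $n>m$. Lemmas 3.1 and 3.2 give the first claim of (a). The second follows from Lemma 3.1 and the implicit function theorem applied to $J'=0$.

For (b) fix $\theta'\in(\theta,T_c)$. Let $T(x_0)\le\theta$ and $J'(\tau)\le0$, and put $y=\psi(\tau)$. By (2.5), $|y|\ge1/(\varepsilon\sqrt m)$. For small $\varepsilon$, independent of $x_0$, (2.9) gives $\tau<\theta'$. By normality only finitely many elements of $\mathcal E$ have a component identically $\pm1$. So (2.6) applies once $|y|$ is large. Choosing $f=\psi$ there and using Lemma 3.3, we obtain

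$$
\varepsilon^{-1}J''\sum_i|I_i|\ \ge\ (\sigma(y)^\top y)^2-C|y|\ \ge\ (|y|-m/4)^2-C|y|>0
$$

for small $\varepsilon$. Lemma 2.3 concludes the proof. $\square$

**Remark 3.1.** For $m=1$ and $\varepsilon\ne2$, (H3) holds at every root. The non-optimal roots of Lemma 3.1 then satisfy all of (H1)–(H4). By Lemma 2.2 they can be recognized by the positive sign of the Schur complement.

## 4 Sharp thresholds for single-input systems

Let $m=1$. For $n\ge4$, Theorem 3.1 gives $T_\varepsilon=0$ for every $\varepsilon$. For $n=2,3$ there is a positive threshold, and it does not depend on the system. Set

$$
\kappa_2=\frac13,\qquad\kappa_3=\frac2{\sqrt{130}-9},\qquad\varepsilon_n=\frac2{\kappa_n^2},
$$

so that $\varepsilon_2=18$ and $\varepsilon_3=\frac12(\sqrt{130}-9)^2\approx2.884$.

**Theorem 4.1.** *Let $(A,B)$ be controllable with $m=1$ and $n\in\{2,3\}$.*

*(a) If $\varepsilon<\varepsilon_n$, then (U) holds for all $x_0\ne0$ in a neighborhood of the origin. If in addition $A$ is nilpotent, it holds for all $x_0\neq0$.*

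*(b) If $\varepsilon>\varepsilon_n$, then $T_\varepsilon=0$.*

Part (a) needs a sharp test function in (2.6). We construct it first for $\psi(s)=s^2-a$.

**Lemma 4.1.** *Let $y\ge\kappa_3$, $a>-\sigma(y)$, $\rho=\sqrt{a+y}$ and $M=\{s\le\rho:|s^2-a|<1\}$. There is a polynomial $P=c_0+c_1s+c_2s^2+c_3(s^2-a)$ with*

$$
P(\rho)=1,\qquad2\rho\int_MP^2\le\frac{\kappa_3}{1+\kappa_3}(1+\sigma(y)),\qquad\hat P(\rho)+\rho\int_M\hat P^2\le C.
$$

*Here $\hat P$ is the sum of the moduli of the four terms, and $C$ is an absolute constant.*

*Proof.* First let $y\le1$. Put

$$
r=\frac s\rho,\qquad h=\frac{1+y}{\rho^2},\qquad w=\frac{1-r^2}h=\frac{y-(s^2-a)}{1+y},\qquad\vartheta=\frac{1-\kappa_3}{1+\kappa_3}=0.09127\ldots
$$

Then $M/\rho\subset\{r\le1:1-h<r^2<1+\vartheta h\}$, and $\rho|M|\le C$. The required bound on $\int P^2$ reads

$$
Q:=\frac1h\int_{M/\rho}P^2\,dr\ \le\ Q^*:=\frac{\kappa_3}{2(1+\kappa_3)}=\frac{1+\sqrt{1+\vartheta}}9=0.22718\ldots
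$$

In the next two cases $\hat P$ is bounded by an absolute constant on $M\cup\{\rho\}$, which gives the last assertion.

*Case $h\ge1$.* Up to a null set, $M/\rho=(-\ell,1)$ with $1\le\ell\le\sqrt{1+\vartheta h}$. Take $c_3=0$ and

$$
P=\frac{5\xi^2+2\xi-1}6,\qquad\xi=\frac{2r+\ell-1}{1+\ell}.\tag{4.1}
$$

Then $Q=(1+\ell)/(9h)\le Q^*$.

*Case $h<1$.* Take $c_2=0$ and $P=\alpha+\beta r-\gamma w$ with $\alpha+\beta=1$. Put $v=1/(1+\sqrt{1-h})\in(\frac12,1)$. Integrating separately over $|r|\le1$ and $r<-1$ gives $Q\le Q_0+Q_1$, where

$$
Q_0=2\alpha^2v-\tfrac43\alpha\gamma(v+v^2)+\tfrac2{15}\gamma^2(3v+3v^2+2v^3)+\tfrac23\beta^2(v-1+v^{-1}),
$$

$$
Q_1=\frac12\int_0^\vartheta\frac{(\alpha+\gamma\omega-\beta\sqrt{1+h\omega})^2}{\sqrt{1+h\omega}}\,d\omega .
$$

For both choices of coefficients below, $\alpha+\gamma\omega-\beta\sqrt{1+h\omega}$ and $(1+h\omega)^{-1/2}$ are positive, decreasing and convex in $h$. Since $h=2/v-1/v^2$ is concave on $[\frac12,1]$, $Q_1$ is convex in $v$. Also $Q_1\le\frac\vartheta2(\alpha-\beta+\gamma\vartheta)^2$. If $Q_0$ is convex as well, it suffices to check the endpoints.

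For $v\in[\frac12,\frac34]$ choose $(\alpha,\beta,\gamma)=(0.7,0.3,1)$. Then

$$
Q_0=\tfrac{38}{75}v-\tfrac8{15}v^2+\tfrac4{15}v^3+\tfrac3{50}(v^{-1}-1),\qquad Q_0''\ge-1.07+0.8+0.28>0 .
$$

We have $Q_0(\frac12)=\frac{16}{75}$, $Q_0(\frac34)=\frac{17}{80}$ and $Q_1<0.012$. Hence $Q<0.226$.

For $v\in[\frac34,1]$ put $\zeta=2/(1+\sqrt{1+\vartheta})$, and choose

$$
\beta=\zeta(6-5\zeta)/3=0.361648\ldots,\qquad\gamma=5\zeta^2/6=0.797343\ldots
$$

At $v=1$, $P$ is then the polynomial (4.1) with $\ell=\sqrt{1+\vartheta}$, so $Q_0+Q_1=Q^*$ exactly. With coefficients accurate to $10^{-5}$,

$$
Q_0=0.47783\,v-0.42434\,v^2+0.16953\,v^3+0.08719\,(v^{-1}-1).
$$

Thus $Q_0''\ge-0.85+0.76+0.17>0$. Moreover $Q_0(\frac34)<0.221$ and $Q_1<0.006$. Hence $Q\le Q^*$.

Finally let $y>1$. Let $P_1$ be the polynomial constructed for the same $a$ and $y=1$, and put $\rho_1=\sqrt{a+1}$. The set $M$ is unchanged, and $\ell=1$ in (4.1). In each case

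$$
P_1=1+\beta'(r-1)+\gamma'(r^2-1),\qquad r=s/\rho_1,
$$

with $\beta'>0$ and $\gamma'\ge\frac12$. Hence $P_1(\rho)\ge\rho/\rho_1>1$. Moreover $c_1,c_2,c_3\ge0$ and $|c_0|\le1$, so $\hat P_1(\rho)\le3P_1(\rho)$. Therefore $P=P_1/P_1(\rho)$ has the required properties. $\square$

*Proof of Theorem 4.1.* Define $\kappa>0$ by $\varepsilon\phi(\kappa)=1$. Then $\varepsilon<\varepsilon_n$ if and only if $\kappa>\kappa_n$. Since $m=1$, (2.6) holds throughout $\Omega$.

(a) Let $(x_0,\tau)\in\Omega$ and $J'(\tau)\le0$. By symmetry we may assume $y=\psi(\tau)\ge\kappa$, and we write $\bar u=\sigma(y)$. If $\psi'(\tau)\le0$, then $J''>0$. Otherwise we shall find, for small $\tau$, an $f\in\mathcal E$ with

$$
f(\tau)\ge1-O(\tau),\qquad\psi'(\tau)\int_If^2\le\frac{\kappa_n}{1+\kappa_n}(1+\bar u)+O(\tau).\tag{4.2}
$$

The error terms depend only on $A$. Let $j<n$ maximize $|\psi^{(j)}(\tau)|$. The differential equation for $\psi$ gives $\psi^{(j)}=\psi^{(j)}(\tau)(1+O(\tau))$ on $[0,\tau]$.

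*Case $j=0$.* Since $I\ne\emptyset$, we have $\psi'(\tau)\le y\le2$. So $f=\psi/y$ satisfies (4.2).

*Case $j=1$, or $j=2$ and $\psi''(\tau)<0$.* Here $\psi'\ge(1-O(\tau))\psi'(\tau)$ on $[0,\tau]$. Fix $e\in\mathcal E$ with $e(0)=1$, and take $f=(3\psi+(2-\bar u)e)/(2+2\bar u)$. Substituting $z=\psi(t)$ gives

$$
\psi'(\tau)\int_If^2\le\int_{-1}^{\bar u}\Big(\frac{3z+2-\bar u}{2+2\bar u}\Big)^2dz+O(\tau)=\frac{1+\bar u}4+O(\tau).
$$

This implies (4.2), since $\kappa_n\ge\frac13$.

*Case $j=2$ and $\psi''(\tau)=2\nu^2$ with $\nu>0$.* Let $t_0<\tau$ minimize $\psi$ on $[0,\tau]$. Put

$$
a=\frac{\psi'(t_0)^2}{4\nu^2}-\psi(t_0),\qquad s(t)=\operatorname{sign}(\psi'(t))\sqrt{\psi(t)+a}.
$$

Integrating $2\psi'\psi''$ from $t_0$ gives $\psi'^2=4\nu^2(\psi+a)(1+O(\tau))$. Hence $s$ is continuous and

$$
\psi=s^2-a,\qquad\psi'=2\nu s\,(1+O(\tau)),\qquad s'=\nu(1+O(\tau))\quad(t\neq t_0).
$$

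Let $e\in\mathcal E$ satisfy $e(t_0)=1$ and $e'(t_0)=e''(t_0)=0$. We have $e-1=O(|t-t_0|^3)$, $|a|\le C\nu^2$ and $|s|\ge\nu|t-t_0|/2$. Therefore $\psi+ae=s^2(1+O(\tau))$.

Since $\psi'(\tau)>0$ and $I\ne\emptyset$, we have $a>-\bar u$. So Lemma 4.1 applies, with $s(\tau)=\rho$ and $s(I)\subset M$. The function

$$
f=c_0e+c_1\frac{\psi'}{2\nu}+c_2(\psi+ae)+c_3\psi=P(s)+O(\tau)\hat P(s)
$$

satisfies (4.2), because $\psi'(\tau)\,dt=2\rho(1+O(\tau))\,ds$.

From (4.2) we obtain

$$
\bar uf(\tau)^2-\psi'(\tau)\int_If^2\ \ge\ \frac{\sigma(\kappa)-\kappa_n}{1+\kappa_n}-O(\tau).
$$

By (2.6), $J''>0$ if $\tau\le2\delta$, for some $\delta>0$ independent of $x_0$. For small $T(x_0)$, (2.9) guarantees $\tau\le2\delta$, and Lemma 2.3 gives (U).

If $A$ is nilpotent, $\mathcal E$ consists of the polynomials of degree less than $n$. We then take $j=\deg\psi\ge1$ and $e=1$. All error terms vanish, and no restriction on $\tau$ is needed.

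(b) Let $\kappa<\kappa_n$. Define

$$
P(s)=(1+\kappa)s-1\quad(n=2),\qquad P(s)=\big((\sqrt2+\sqrt{1+\kappa})s-\sqrt2\big)^2-1\quad(n=3).
$$

Then $P(1)=\kappa$ and $|P|<1$ a.e. on $(0,1)$. The inequality $P'(1)>n^2\kappa$ reads $1+\kappa>4\kappa$ for $n=2$, and $2\sqrt{1+\kappa}\,(\sqrt2+\sqrt{1+\kappa})>9\kappa$ for $n=3$. In both cases it is equivalent to $\kappa<\kappa_n$.

Choose $\psi\in\mathcal E$ such that $s\mapsto\psi(\tau s)$ and $P$ have the same derivatives of order less than $n$ at $s=1$. Define $x_0$ by (2.2). Then $(x_0,\tau)\in\Omega$ and $J'=0$. As $\tau\to0$, $\psi(\tau\,\cdot)\to P$ uniformly on $[0,1]$, and the rescaled space $\mathcal E$ tends to the polynomials of degree less than $n$. For these, expansion in Legendre polynomials gives $\max R(1)^2/\int_0^1R^2=n^2$. Hence

$$
\tau J''/\varepsilon\to\kappa\,(n^2\kappa-P'(1))<0 .
$$

Lemma 3.2 now applies for every $\theta>0$. $\square$

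**Remark 4.1.** The value $18$ can be seen directly for $\ddot x=u$ with initial state $(\rho^2/2,-\rho)$, $\rho>0$. The origin is reached by $u\equiv1$ in time $\rho$, and by the linear ramp from $1$ to $-\frac13$ in time $3\rho$. The costs $\rho(1+\varepsilon/2)$ and $\rho(3+7\varepsilon/18)$ agree at $\varepsilon=18$.

## 5 Two examples

**Example 5.1.** We compute $T_c$ for $m=1$. If $n\le2$, no nonzero element of $\mathcal E$ has a double zero, so $T_c=\infty$. If $n=3$, then $T_c$ is the first positive simple zero of a nonzero $g\in\mathcal E$ with $g(0)=g'(0)=0$. For real spectrum $g$ has no further zero, so $T_c=\infty$.

If $A$ has eigenvalues $\lambda$ and $\alpha\pm i\omega$ with $\omega>0$, we can take

$$
g(t)=e^{-\lambda t}\tilde g(t),\qquad\tilde g(t)=1-e^{\eta t}\Big(\cos\omega t-\frac\eta\omega\sin\omega t\Big),\qquad\eta=\lambda-\alpha .
$$

The derivative $\tilde g'$ has the sign of $\sin\omega t$, and $\tilde g(2\pi j/\omega)=1-e^{2\pi j\eta/\omega}$. For $\lambda\le\alpha$ it follows that $g\ge0$ on $(0,\infty)$, and $T_c=\infty$. For $\lambda>\alpha$, $T_c$ is the unique zero of $\tilde g$ in $(\pi/\omega,2\pi/\omega)$.

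An integrator in series with an underdamped oscillator falls under the last case. For every $\varepsilon>0$ it has an initial state with minimal time less than one period for which $(P_\varepsilon)$ has at least two solutions.

**Example 5.2.** For the harmonic oscillator $\ddot x+x=u$ we have $T_c=\infty$. We show that nevertheless $T_\varepsilon$ is finite for $\varepsilon\le2$, and that

$$
\lim_{\varepsilon\to0^+}\varepsilon^2T_\varepsilon=\frac{3\pi}2.\tag{5.1}
$$

For $\varepsilon\le2$ we have $\kappa=\frac1\varepsilon+\frac12\ge1$. Suppose that $J'(\tau)\le0$, that is, $|\psi(\tau)|\ge\kappa$. Since $\psi^2+\psi'^2$ is constant, $|\psi'|\ge|\psi'(\tau)|$ on $I$. Each interval of length $\pi$ contributes $\frac23$ to $\int_I\psi^2|\psi'|$, and at least $2\kappa-\frac\pi4$ to the integral in (2.8). Hence

$$
|\psi'(\tau)|\int_I\psi^2\le\frac23\Big\lceil\frac\tau\pi\Big\rceil,\qquad\Big\lfloor\frac{\tau-T}\pi\Big\rfloor\le\frac T{8\kappa-\pi}.\tag{5.2}
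$$

By (2.6) with $f=\psi$, we have $J''>0$ if $\lceil\tau/\pi\rceil<\frac32\kappa^2$. Lemma 2.3 and (5.2) give $\liminf\varepsilon^2T_\varepsilon\ge3\pi/2$.

Conversely, take $\psi=\lambda\sin t$ and $\tau=L\pi+\arcsin(\kappa/\lambda)$, with $L\in\mathbb N$ and $\lambda\to\infty$. This defines a critical point of $J$. The set $I$ contains the intervals $|t-j\pi|<\arcsin(1/\lambda)$, $j=1,\dots,L$. On their union $\cos$ and $\sin$ are orthogonal, with squared norms asymptotic to $2L/\lambda$ and $2L/(3\lambda^3)$. Therefore

$$
K\le\frac\lambda{2L}\big(1+3\kappa^2+o(1)\big),\qquad u(\tau)\psi'(\tau)=\lambda(1+o(1)).
$$

By Lemma 3.2, $T_\varepsilon\le L\pi$ for every integer $L>\frac12(1+3\kappa^2)$. This proves (5.1).

The computations in [IK] use this system with $x_0=(-5,5)$, for which $T\approx10.59$. If $\varepsilon\le\frac23$, then $\kappa\ge2$, and (5.2) gives $\tau<T+\pi<5\pi$. Since $5<\frac32\kappa^2$, property (U) holds. This covers all parameter values reported there except $\varepsilon=1$.
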